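# A Quadratic Law for the Variance Explained by k-Means Seedings in Constant Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for `k-means++` and `k-means‖` bound the quantization error by a multiple of the optimum, possibly plus a multiple of the variance. If the optimal clustering explains less than half of the variance, these bounds are worse than the error of a single center at the mean. We show that both algorithms can then explain almost nothing, even when followed by Lloyd's algorithm.

We then study what can be guaranteed instead. Suppose that the best $k$ centers for $n$ points in $\mathbb R^d$ explain a fraction $\eta$ of the variance. We give a seeding with two sampling rounds and $\mathcal O(k\log^2 n)$ samples whose $k$ centers explain at least $\eta^2/4$ in expectation. It also approximates the explained variance within a factor $\mathcal O(\sqrt{d\log n})$. Under the planted clique conjecture, no polynomial-time algorithm improves either worst-case guarantee by more than polylogarithmic factors, when $k$ is part of the input. Unconditionally, given enough machines and dimensions, a protocol that communicates $B$ bits can guarantee only $\mathcal O(\eta^2(1+B/(kd)))$, however many rounds it uses.

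## 1. Introduction

Large data sets are usually clustered on many machines at once, and synchronizing these machines is expensive. For k-Means, this has motivated a search for seedings that need few rounds and still come with a guarantee.

The standard choice is `k-means‖` (Bahmani et al., 2012). Bachem, Lucic & Krause (2017) showed that $t$ rounds of its overseeding step, with oversampling factor $\ell\ge k$, give

$$\mathbb E[\phi_{\mathcal X}(C)]\le 26\,\phi_{\rm OPT}(\mathcal X)+2\left(\frac{k}{e\ell}\right)^t\operatorname{Var}(\mathcal X).\tag{1}$$

Their analysis brings the variance into the guarantee, and this suggests a comparison. One center at the mean has error exactly $\operatorname{Var}(\mathcal X)$. Hence (1) certifies that clustering has achieved something only if the optimum explains more than $25/26$ of the variance. Even with the constant 2 in place of 26, the optimum would have to explain more than half. Data with substantial noise in many dimensions need not meet either condition.

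We therefore ask the following question. If the optimum explains a fraction $\eta$ of the variance, what fraction can be guaranteed in a constant number of rounds, and would more rounds or more computation help?

**Our contributions.** We show that the worst-case answer is $\eta^2$, up to logarithmic factors and under the conditions below.

- Our seeding treats sampled points as directions from the mean, and uses a second round to decide how far along them to go. It explains at least $\eta^2/4$ in expectation on every data set, with no additive loss. It is also an $\mathcal O(\sqrt{d\log n})$-approximation of the explained variance (Theorem 1).
- The existing seedings have no such guarantee. For $\eta$ arbitrarily close to $1/2$, `k-means++` and `k-means‖` may explain an arbitrarily small fraction (Theorem 2).
- Under the planted clique conjecture, both of our guarantees are optimal up to polylogarithmic factors among all polynomial-time algorithms for general $k$ (Theorem 3). In terms of the dimension, the approximation threshold of the maximization form of k-Means is thus $\sqrt d$, up to factors polylogarithmic in $n$ and $d$.
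- The same quadratic barrier holds unconditionally for protocols that communicate about $kd$ bits, provided the number of machines and the dimension are large enough (Theorem 4).

## 2. Background & related work

**k-Means clustering.** Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$. The quantization error of a set $C$ is $\phi_{\mathcal X}(C)=\sum_{x\in\mathcal X}\min_{c\in C}\|x-c\|^2$. Its minimum over sets of $k$ centers is $\phi_{\rm OPT}(\mathcal X)$. We translate the mean to the origin and assume that $V=\operatorname{Var}(\mathcal X)=\sum_x\|x\|^2$ is positive.

**Explained variance.** We write

$$R(C)=1-\frac{\phi_{\mathcal X}(C)}{V},\qquad \eta=1-\frac{\phi_{\rm OPT}(\mathcal X)}{V}.$$

Serving $x$ from $c$ rather than from the mean saves $g(x,c)=2\langle x,c\rangle-\|c\|^2$. Define

$$g_C(x)=\max_{c\in C\cup\{0\}}g(x,c),\qquad G(C)=\sum_x g_C(x).$$

Then $G(C)=V\cdot R(C\cup\{0\})\ge V\cdot R(C)$. For $c\ne0$, let $\hat c=c/\|c\|$. Completing the square gives

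$$g(x,c)\le\langle x,\hat c\rangle^2.\tag{2}$$

**`k-means++` and `k-means‖` seeding.** `k-means++` (Arthur & Vassilvitskii, 2007) starts from a uniformly random data point. It then repeatedly adds a point drawn with probability proportional to its squared distance from the current centers. `k-means‖` starts in the same way, but draws about $\ell$ points in each of $t$ rounds. It weights these points by the sizes of their Voronoi cells and reduces them to $k$ centers with weighted `k-means++`.

Makarychev, Reddy & Shan (2020) lowered the constant in (1) to 8, and Rozhoň (2020) sharpened the number of rounds. An $\alpha$-approximation of the error only gives $R\ge1-\alpha(1-\eta)$, which is not positive when $\eta\le1-1/\alpha$.

**Greedy selection.** The closest algorithmic work is by Hsu & Telgarsky (2016). They select $\mathcal O(k\log(1/\varepsilon))$ centers greedily from sampled data points and obtain the factor $2+\varepsilon$. With $n^{\lceil1/\varepsilon\rceil}$ candidates they obtain $1+\varepsilon$, improving the running time of Makarychev et al. (2016). The latter result explains $\Omega(\eta)$ using extra centers and time $n^{\mathcal O(1/\eta)}$. This is polynomial for fixed $\eta$, whereas our computational lower bound concerns $\eta\to0$. The treatment of the savings as a submodular function appears, for example, in Mirzasoleiman et al. (2013).

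**Other related work.** Sampling directions by squared norm goes back to Frieze, Kannan & Vempala (2004). Lightweight coresets also sample by distance from the mean (Bachem, Lucic & Krause, 2018). Awasthi et al. (2015) and Lee, Schmidt & Wright (2017) prove that the quantization error is NP-hard to approximate within some constant. Khot & Naor (2009) study a different maximization objective, which is not normalized by cluster sizes. Lederman et al. (2026) analyze the failure of Lloyd's algorithm in high-dimensional noise. We credit the tools for our lower bounds where we use them.

## 3. Intuition and key results

This section states the results and explains the ideas behind them. The proofs are in Section 4.

### 3.1. Solution quality of line seeding

Consider a cluster of unit vectors whose mean has squared norm $\eta$. Two typical members $x,y$ have inner product about $\eta$. A center at $y$ saves $2\eta-1$ on $x$, which is negative for $\eta<1/2$. A center at $\alpha y$ saves $2\alpha\eta-\alpha^2$, which equals $\eta^2$ at $\alpha=\eta$. So the sample points in a useful direction, but lies too far from the mean.

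The right length differs between clusters and is unknown. Algorithm 1 finds it from a second sample, in which each point is drawn in proportion to the most it could save. Throughout, $L=1+\ln n$.

---
**Algorithm 1** Line seeding

**Require:** data set $\mathcal X$, number of clusters $k$, number of steps $q$, accuracy $\varepsilon$

1. Translate the mean of $\mathcal X$ to the origin.
2. *First round.* Draw $\ell=\lceil k/\varepsilon\rceil$ points $y_1,\dots,y_\ell$ independently, with probabilities $\|x\|^2/V$.
3. Let $h(x)=\max_i\langle x,\hat y_i\rangle^2$ and $H=\sum_xh(x)$.
4. Let $J$ be the least integer with $(1-\varepsilon)^J\le\varepsilon^2/(8L\sqrt n)$, and let
$$\Gamma=\{\pm(1-\varepsilon)^j\sqrt H\,\hat y_i:\ 1\le i\le\ell,\ 0\le j\le J\}.$$
5. *Second round.* Draw $z_1,\dots,z_m$ independently, with probabilities $h(x)/H$, where
$$m=\left\lceil12L\varepsilon^{-3}\big(\max(k,q)\ln(|\Gamma|+1)+\ln(2/\varepsilon)\big)\right\rceil.$$
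6. Start with $C=\emptyset$. In each of $q$ steps, add the element of $\Gamma$ that most increases
$$\widehat G(C)=\frac Hm\sum_{b=1}^m\frac{g_C(z_b)}{h(z_b)}.$$
7. **Return** $C\cup\{0\}$.
---

**Theorem 1.** *Let $2\le k\le n$, $q\ge1$ and $0<\varepsilon\le1/2$. The output $C$ of Algorithm 1 has at most $q+1$ centers and satisfies*

$$\mathbb E[R(C)]\ge\Big(1-(1-1/k)^q-8\varepsilon\Big)\max\Big(\eta^2,\frac1{dL}\Big).$$

*In particular, for $q=k-1$ and $\varepsilon=1/32$, it has at most $k$ centers and*

$$\mathbb E[R(C)]\ge\frac{\eta^2}4,\qquad \mathbb E[R(C)]\ge\frac{\eta}{4\sqrt{dL}}.$$

With these parameters, the algorithm samples $\mathcal O(k\log^2n)$ points. The work on the full data set is $\mathcal O(nkd)$. Step 6 runs on one machine in time $\mathcal O(k^2d\log^2n+k^3\log^3n)$.

On $s$ machines, computing the mean takes one message per machine. In a sampling round, the machines report their total weights, receive sample counts and return their samples. The algorithm therefore needs a constant number of synchronizations. It communicates $\mathcal O(d(s+k\log^2n))$ numbers, if a broadcast is counted once.

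If extra centers are allowed, as in (1), the choice $q=\lceil k\ln(1/\varepsilon)\rceil$ gives

$$\mathbb E[\phi_{\mathcal X}(C)]\le(1+\eta)\,\phi_{\rm OPT}(\mathcal X)+9\varepsilon\eta^2\operatorname{Var}(\mathcal X).$$

For $\varepsilon<1/9$, the right-hand side is below the variance whenever $\eta>0$. When $\eta$ is very close to 1, the bound (1) can be stronger. Running both seedings and keeping the better one gives both guarantees.

### 3.2. A hard instance for k-means‖

Moving the samples toward the mean is essential. As in the hard instance of Bachem et al. (2017), we place many points at the origin. Here, however, extra rounds do not help.

**Theorem 2.** *For every $k\ge3$ and $0<\delta<1/2$, there is a data set with $\eta\ge1/2-\delta$ on which `k-means++` and `k-means‖` have $\mathbb E[R(C)]\le\delta$. This holds for all $t$ and $\ell$, and after any number of Lloyd iterations.*

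### 3.3. Hard instances for all algorithms

We use the following standard assumption. Hirahara & Shimizu (2024) discuss its variants.

**Planted clique conjecture.** Let $\kappa(\nu)=o(\sqrt\nu)$. No randomized polynomial-time test distinguishes, with error probability tending to zero, the random graph $\mathcal G(\nu,1/2)$ from the same graph with a clique added on $\kappa(\nu)$ uniformly random vertices.

**Theorem 3.** *Assume the planted clique conjecture, and let $\lambda=\lambda(d)\ge1$. No randomized polynomial-time algorithm has the following property for all sufficiently large $d$. Given $k$ and $2d^2$ points in $\mathbb Z^d$ with*

$$\eta\ge\frac1{\sqrt d\,\ln^5d},$$

*it returns at most $\lambda k$ centers with*

$$\mathbb E[R(C)]\ge\frac{\lambda\ln^{15}d}{d}.$$

Take $\lambda=1$. Under the conjecture, no polynomial-time algorithm can do either of the following:

- guarantee $\theta^2\ln^{26}(1/\theta)$ whenever $\eta\ge\theta$, for all sufficiently small $\theta$;
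- approximate the explained variance within a factor $\sqrt d/\ln^{20}d$ for all large $d$.

In particular, a guarantee of $\Omega(\eta^{2-\delta})$ is impossible for every $\delta>0$, and so are the ratios $d^{1/2-\delta}$ and $n^{1/4-\delta}$. The hard instances have $k=\Theta(d\ln^6d)$, so the theorem makes no claim for small $k$.

The reduction must overcome two obstacles. First, a cluster needs about $1/\eta^2$ points, since much smaller clusters explain more than $\eta^2$ just by fitting noise. The rows of an adjacency matrix supply fewer than $1/\eta$. We therefore use entrywise products of pairs of rows, which squares the cluster size and keeps the dimension.

Second, one clique covers very few of these products. We add many cliques of our own, so that the unknown clique is exchangeable with them. The resulting noise is highly dependent, but a restricted isometry bound shows that it contains no useful clusters.

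Our last result needs no complexity assumption. In a *$B$-bit protocol*, the machines take turns writing at most $B$ bits in total on a shared blackboard. The output is determined by the blackboard and the public randomness. Rounds and local computation are unrestricted.

**Theorem 4.** *Let $0<\theta\le1$, let $k\ge2$ be even, and let $s\ge\max(2,\theta^{-2})$ and $d\ge\max(32,k\theta^{-2})$. Consider any randomized $B$-bit protocol on $s$ machines that outputs $k$ centers. There is a data set in $\mathbb R^d$, with $k$ points per machine and $\eta\ge\theta/4$, on which*

$$\mathbb E[R(C)]\le128\,\theta^2\Big(1+\frac B{kd}\Big).$$

For $s\le k$, Algorithm 1 communicates $\mathcal O(kd\log^2n)$ numbers. In the range of Theorem 4, a protocol with that many $w$-bit words can improve on the guarantee $\eta^2/4$ by at most a factor $\mathcal O(w\log^2n)$.

## 4. Theoretical analysis

### 4.1. Proof of Theorem 1

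Let $M$ be the maximum of $G(C)$ over all sets of at most $k$ centers on the lines $\mathbb Ry_1,\dots,\mathbb Ry_\ell$. Lemmas 1 and 2 bound $M$ from below. Lemma 3 shows that the second round recovers a constant fraction of it.

**Lemma 1.** $\mathbb E[M]\ge\eta^2V/(1+k/\ell)$.

*Proof.* Let $\mathcal X_j$ be the optimal clusters, with sizes $n_j$ and means $\mu_j$. Put $V_j=\sum_{x\in\mathcal X_j}\|x\|^2$ and $e_j=n_j\|\mu_j\|^2$, so that $\sum_je_j=\eta V$. We may ignore clusters with $V_j=0$.

Suppose some sample falls in $\mathcal X_j$, and let $y$ be the first one. The center $c_j=\langle\mu_j,\hat y\rangle\hat y$ satisfies

$$\sum_{x\in\mathcal X_j}g(x,c_j)=n_j\langle\mu_j,\hat y\rangle^2.$$

Conditionally on $\mathcal X_j$ being hit, $y$ has probabilities $\|y\|^2/V_j$. The conditional expectation of the last display is therefore

$$\frac{n_j}{V_j}\sum_{y\in\mathcal X_j}\langle\mu_j,y\rangle^2\ \ge\ \frac1{V_j}\Big(\sum_{y\in\mathcal X_j}\langle\mu_j,y\rangle\Big)^2=\frac{e_j^2}{V_j}.$$

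With $p_j=V_j/V$, the cluster is hit with probability $\pi_j=1-(1-p_j)^\ell\ge\ell p_j/(1+\ell p_j)$. Thus $V_j/\pi_j\le V_j+V/\ell$. By the Cauchy–Schwarz inequality,

$$(\eta V)^2\le\Big(\sum_j\frac{\pi_je_j^2}{V_j}\Big)\Big(\sum_j\frac{V_j}{\pi_j}\Big)\le\mathbb E[M]\cdot V\Big(1+\frac k\ell\Big).\qquad\square$$

**Lemma 2.** *We always have $M\ge\varepsilon H/(4L)$. Moreover, $\mathbb E[M]\ge V/(dL)$.*

*Proof.* Suppose that at most $n$ points have projections $a_1\ge a_2\ge\dots\ge0$ on a unit vector $u$. Choose $i$ to maximize $ia_i^2$. The center $a_iu$ saves at least $a_i^2$ on each of the first $i$ points. Since $\sum_ja_j^2\le ia_i^2\sum_j1/j$, it saves at least $\sum_ja_j^2/L$ in total.

For the first claim, assign each $x$ to one of the $2\ell$ directions $\pm\hat y_i$ on which its projection is $\sqrt{h(x)}$. The $k$ heaviest directions carry at least $kH/(2\ell)\ge\varepsilon H/4$ of the total $H$. Place one center on each of them as above.

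For the second claim, use the two directions $\pm\hat y_1$. This gives $M\ge\sum_x\langle x,\hat y_1\rangle^2/L$. With $S=\sum_xxx^\top$,

$$\mathbb E\sum_x\langle x,\hat y_1\rangle^2=\frac1V\sum_{x,y}\langle x,y\rangle^2=\frac{\|S\|_F^2}V\ge\frac{(\operatorname{tr}S)^2}{dV}=\frac Vd.\qquad\square$$

**Lemma 3.** *Let $\gamma=1-(1-1/k)^q$. Conditionally on the first round, the output satisfies $G(C)\ge(\gamma-6\varepsilon)M$ with probability at least $1-\varepsilon$.*

*Proof.* We first move a set attaining $M$ into $\Gamma$. All projections on the lines have absolute value at most $\sqrt H$, so we may assume that no center is longer than $\sqrt H$.

Delete the centers shorter than $(1-\varepsilon)^J\sqrt H$. By Lemma 2, this loses at most

$$2(1-\varepsilon)^J\sqrt H\sum_x\sqrt{h(x)}\le2(1-\varepsilon)^J\sqrt n\,H\le\frac{\varepsilon^2H}{4L}\le\varepsilon M.$$

Round the remaining lengths down to the grid. Since $g(x,\alpha c)\ge\alpha g(x,c)$ for $\alpha\in[0,1]$, we obtain $C^*\subseteq\Gamma$ with $|C^*|\le k$ and $(1-2\varepsilon)M\le G(C^*)\le M$.

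Now fix $C'\subseteq\Gamma$. By (2), the variables $g_{C'}(z_b)/h(z_b)$ lie in $[0,1]$. Their mean is $G(C')/H$. Bernstein's inequality and Lemma 2 give

$$\mathbb P\Big[|\widehat G(C')-G(C')|>\varepsilon\big(G(C')+M\big)\Big]\le2e^{-\varepsilon^2mM/(3H)}\le2e^{-\varepsilon^3m/(12L)}.$$

By the choice of $m$, with probability at least $1-\varepsilon$, no set of size at most $\max(k,q)$ has such a deviation. Assume this event.

The function $\widehat G$ is monotone and submodular, and $\widehat G(\emptyset)=0$. For such a function, $q$ greedy steps attain at least $\gamma$ times the best value of a set of size at most $k$ (Nemhauser et al., 1978). Hence

$$(1+\varepsilon)G(C)+\varepsilon M\ge\widehat G(C)\ge\gamma\,\widehat G(C^*)\ge\gamma(1-4\varepsilon)M.$$

Rearranging proves the claim. $\square$

*Proof of Theorem 1.* We may assume $\gamma>8\varepsilon$, since the output has $R(C)\ge0$. Lemma 3 gives $\mathbb E[G(C)]\ge(\gamma-7\varepsilon)\mathbb E[M]$. Lemmas 1 and 2 give $\mathbb E[M]\ge V\max(\eta^2,1/(dL))/(1+\varepsilon)$. Together these prove the first statement.

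For $q=k-1$, we have $\gamma\ge1/2$. Finally, $\max(\eta^2,1/(dL))\ge\eta/\sqrt{dL}$. $\square$

### 4.2. Proof of Theorem 2

Let $\theta=1/2-\delta$, and let $u_0,\dots,u_r$ be orthonormal. The data set consists of $n_0$ copies of the origin and the $2r$ unit vectors

$$\pm\big(\sqrt\theta\,u_0+\sqrt{1-\theta}\,u_i\big),\qquad i=1,\dots,r.$$

Its mean is zero and $V=2r$. The centers $0$ and $\pm\sqrt\theta u_0$ show that $\eta\ge\theta$.

Either seeding contains the origin with probability at least $1-4r/n$. Indeed, the first uniform sample is the origin with probability $n_0/n$. In `k-means‖`, the origin then has weight at least $n_0$, so the reduction step picks it first with probability at least $n_0/n$.

Suppose that the origin is a center. The other centers are nonzero data points. Any two of the unit vectors have squared distance at least $1+2\delta$, so the cells of these other centers are singletons. The centroid of the remaining cell has norm at most $k/n_0$. For large $n_0$, moving the center there changes no assignment, and Lloyd's algorithm stops.

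The total savings are at most $k-1+k^2/n_0\le k$. Therefore $\mathbb E[R(C)]\le k/(2r)+4r/n$. This is at most $\delta$ if first $r$ and then $n_0$ are chosen large enough. $\square$

### 4.3. Proof of Theorem 3

We define a random data set and bound its noise in Lemma 4. Lemma 5 shows that it has a good clustering. Lemma 6 shows that a successful algorithm must reveal some planted structure. We then turn this into a test for planted cliques. Throughout, $N$ is sufficiently large, and "with high probability" means with probability $1-o(1)$.

**The data set.** Set

$$d=N,\qquad \rho=1/\lceil\sqrt N\ln^3N\rceil,\qquad K=\rho^{-2},\qquad k=2K+1.$$

For $r\in[K]$, draw vectors $a_r,a'_r,w_r\in\{0,\pm1\}^N$. Their entries are independent and equal each of $\pm1$ with probability $\rho/2$. Let $W_r$ be the support of $w_r$. Let $Z,Z'$ be $N\times N$ matrices with independent integer entries of law $f(z)=2^{-|z|}/3$. This law is symmetric and has variance 4. Put

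$$P=Z+\sum_ra_rw_r^\top,\qquad P'=Z'+\sum_ra'_rw_r^\top.$$

For $i,j\in[N]$, define $x_{ij}\in\mathbb Z^N$ by $x_{ij}(e)=P_{ie}P'_{je}$. The data set consists of the $2N^2$ points $\pm x_{ij}$, so its mean is zero.

We split each point into signal and noise:

$$x_{ij}=\sigma_{ij}+\xi_{ij},\qquad \sigma_{ij}=\sum_ra_r(i)a'_r(j)\mathbf 1_{W_r}.$$

Let $m_{ij}$ be the number of indices $r$ with $a_r(i)a'_r(j)\neq0$. It is binomial with parameters $K$ and $1/K$.

The noise is controlled by

$$\Lambda=\max_{S\subseteq[N]^2,\ |S|\le N}\ \ \max_{\|u\|=1}\ \sum_{(i,j)\in S}\langle\xi_{ij},u\rangle^2.$$

Indeed, every finite set $U$ of unit vectors satisfies

$$\sum_{i,j}\max_{u\in U}\langle\xi_{ij},u\rangle^2\le(N+|U|)\Lambda.\tag{3}$$

To see this, group the pairs by their maximizing $u$, and cut each group into pieces of size at most $N$. At most $N+|U|$ pieces are needed.

To bound $\Lambda$, we use Lemma 3.5 of Rudelson & Vershynin (2006), in the following case. Let $v_1,\dots,v_N\in\mathbb R^{N^2}$ have entries bounded by $Q$ in absolute value. Write $v^S$ for the restriction of $v$ to the coordinates in $S$. For independent random signs $\epsilon_e$ and an absolute constant $c_0$,

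$$\mathbb E\max_{|S|\le N}\Big\|\sum_e\epsilon_ev_e^S(v_e^S)^\top\Big\|\le c_0Q\sqrt N\ln^2N\cdot\max_{|S|\le N}\Big\|\sum_ev_e^S(v_e^S)^\top\Big\|^{1/2}.\tag{4}$$

**Lemma 4.** $\mathbb E[\Lambda]=\mathcal O(N\ln^8N)$.

*Proof.* Let $v_e=(\xi_{ij}(e))_{i,j}\in\mathbb R^{N^2}$. A matrix and its transpose have the same norm, so

$$\Lambda=\max_{|S|\le N}\Big\|\sum_ev_e^S(v_e^S)^\top\Big\|.$$

Let $A,A'$ be the $K\times N$ matrices with rows $a_r,a'_r$. Conditionally on $A$ and $A'$, the vectors $v_e$ are independent and identically distributed. Let $\Sigma$ be their conditional second moment matrix.

*Second moments.* Let $z,z'$ be the $e$-th columns of $Z,Z'$, and let $w=(w_r(e))_r$. For an $N\times N$ matrix $T$,

$$\langle T,v_e\rangle=z^\top Tz'+w^\top ATz'+z^\top TA'^\top w+\sum_{r\ne r'}w_r(e)w_{r'}(e)\,(ATA'^\top)_{rr'}.$$

The conditional second moments of the four terms are at most

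$$16\|T\|_F^2,\qquad4\rho\|AT\|_F^2,\qquad4\rho\|TA'^\top\|_F^2,\qquad2\rho^2\|ATA'^\top\|_F^2.$$

Hence $\|\Sigma\|\le8(4+\rho\|A\|^2)(4+\rho\|A'\|^2)$.

The entries of $A$ are independent, centered and bounded by 1, with variance $\rho$. Since $K\ge N$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$\mathbb P[\|A\|\ge y]\le(K+N)\exp\Big(-\frac{y^2/2}{\rho K+y/3}\Big).$$

As $\rho^2K=1$, integration yields $\mathbb E[\rho\|A\|^2]=\mathcal O(\ln N)$. The matrices $A$ and $A'$ are independent, so $\mathbb E\|\Sigma\|=\mathcal O(\ln^2N)$.

*Entries.* Let $Y_{ie}=|Z_{ie}|+\sum_r|a_r(i)w_r(e)|$, and define $Y'_{je}$ in the same way. The sum is binomial with mean 1, so $\mathbb E[\exp(Y_{ie}/2)]=\mathcal O(1)$. Both $|\xi_{ij}(e)|$ and $|x_{ij}(e)|$ are at most $Y_{ie}Y'_{je}$. Therefore $Q=\max_{i,j,e}|\xi_{ij}(e)|$ satisfies $\mathbb E[Q^2]=\mathcal O(\ln^4N)$. In particular, $\mathbb E[\Lambda]$ is finite.

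*Conclusion.* Conditionally on $A$ and $A'$, subtract the mean, symmetrize, and apply (4). Taking expectations and using the Cauchy–Schwarz inequality gives

$$\mathbb E[\Lambda]\le N\,\mathbb E\|\Sigma\|+2c_0\sqrt N\ln^2N\,\sqrt{\mathbb E[Q^2]\,\mathbb E[\Lambda]}.$$

Thus $\mathbb E[\Lambda]\le2N\,\mathbb E\|\Sigma\|+4c_0^2N\ln^4N\cdot\mathbb E[Q^2]=\mathcal O(N\ln^8N)$. $\square$

**Lemma 5.** *With probability at least $1/10$, both $V\ge N^3/2$ and $\eta\ge1/(\sqrt N\ln^5N)$ hold.*

*Proof.* Given the vectors $a_r,a'_r,w_r$, the entries of $P$ and $P'$ are independent integers. Each is nonzero with probability at least $2/3$. With high probability, every column of either matrix thus has squared norm at least $N/2$. In that case,

$$V=2\sum_e\|P_{\cdot e}\|^2\|P'_{\cdot e}\|^2\ge N^3/2.$$

The entry bounds in Lemma 4 give $\mathbb E[V]=\mathcal O(N^3)$, so $V\le N^3\ln N$ with high probability. By the Chernoff bound, all $|W_r|$ are at least $\rho N/2$ with high probability. By Lemma 4 and Markov's inequality, $(N+K)\Lambda\le\rho N^3/128$ with high probability.

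We have $\mathbb P[m_{ij}=1]=(1-1/K)^{K-1}\ge1/e$. So, with probability at least $1/8$, at least $N^2/8$ pairs have $m_{ij}=1$.

For such a pair, $\sigma_{ij}=\pm\mathbf 1_{W_r}$ for some $r$. With $u_r=\mathbf 1_{W_r}/\sqrt{|W_r|}$,

$$g(x_{ij},\sigma_{ij})=|W_r|+2\langle\xi_{ij},\sigma_{ij}\rangle\ge\tfrac12|W_r|-2\langle\xi_{ij},u_r\rangle^2.$$

Use the $k$ centers $0$ and $\pm\mathbf 1_{W_r}$. When all of the above events occur, (3) gives

$$\eta V\ge\frac{N^2}8\cdot\frac{\rho N}4-2(N+K)\Lambda\ge\frac{\rho N^3}{64}.$$

Hence $\eta\ge\rho/(64\ln N)\ge1/(\sqrt N\ln^5N)$. $\square$

Now suppose that an algorithm has the property in Theorem 3, and run it on this data set. On inputs that violate the promise, discard its output if it has more than $\lambda k$ centers. Let $\tau=\lceil\ln N\rceil$. We say that $r$ is *found* if some nonzero output center $c$ has

$$|\langle\hat c,\mathbf 1_{W_r}\rangle|\ge2\tau.$$

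**Lemma 6.** *The index $1$ is found with probability at least $N^{-5}$.*

*Proof.* Since $G(C)\ge\max(0,V\cdot R(C))$, Lemma 5 and the assumed guarantee give

$$\mathbb E[G(C)]\ge\frac{\lambda N^2\ln^{15}N}{20}.$$

If no index is found, then $|\langle\sigma_{ij},\hat c\rangle|\le2\tau m_{ij}$ for all nonzero centers $c$. In any case, $\|\sigma_{ij}\|^2\le K^2N$. By (2) and (3),

$$G(C)\le4(N+\lambda k)\Lambda+16\tau^2\sum_{i,j}m_{ij}^2+4N^3K^2\cdot\mathbf 1[\text{some index is found}].$$

We have $k=\mathcal O(N\ln^6N)$ and $\mathbb E[m_{ij}^2]\le2$. By Lemma 4, the first two terms have expectation $\mathcal O(\lambda N^2\ln^{14}N)$. So some index is found with probability at least $1/(NK^2)$.

The triples $(a_r,a'_r,w_r)$ are independent and identically distributed, and the data set is a symmetric function of them. All indices are therefore found with the same probability, which is at least $1/(NK^3)\ge N^{-5}$. $\square$

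**Generating the data from a biclique.** Let $I,I'$ be the supports of $a_1,a'_1$. Let $F$ be a $2N\times N$ binary matrix, and view $I$ and $I'$ as subsets of its upper and lower rows. The entries of $F$ equal 1 on $(I\sqcup I')\times W_1$. All other entries are independent fair bits, and we call them *free*.

The data set can be generated from $F$ alone:

1. Replace each 1 by a sample from $f(\cdot-1)$, and each 0 by a sample from $2f-f(\cdot-1)$. The latter is a probability distribution because $f(z-1)\le2f(z)$.
2. Multiply every row and every column by an independent random sign.
3. Draw the triples with $r\ge2$ and add their rank-one terms. Take the upper and lower halves as $P$ and $P'$.

Step 1 is a discrete version of the noise transformations of Ma & Wu (2015) and Brennan, Bresler & Huleihel (2018). It produces independent noise of law $f$ plus the indicator of the biclique. Since $f$ is symmetric, the noise keeps its law in step 2 and is independent of the signs. Hence the data set and $W_1$ have exactly the joint law analyzed above.

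We truncate the noise at absolute value $N$ and sample with $\mathrm{poly}(N)$ fair coins. This changes all probabilities below by an exponentially small amount.

Let $\mathcal F$ be the event that index 1 is found. The sizes of $I$, $I'$ and $W_1$ exceed $2\rho N$ with probability $e^{-\Omega(\rho N)}$. By Lemma 6, there are therefore integers $\beta_1,\beta_2,\beta_3\le2\rho N$ with

$$\mathbb P\big[\mathcal F\ \big|\ |I|=\beta_1,\ |I'|=\beta_2,\ |W_1|=\beta_3\big]\ge N^{-6}.\tag{5}$$

It remains to amplify this small probability. We embed the input graph in a larger random one, following an idea of Hirahara & Shimizu (2023; 2024).

*Proof of Theorem 3.* Consider a graph on $\nu$ vertices. Let $\kappa=\lfloor\sqrt\nu/\ln\nu\rfloor$ and $N=\lceil\nu\ln^2\nu\rceil$, so that $\rho N=o(\kappa)$. Fix four disjoint ordered vertex sets $S_1,\dots,S_4$, each of size $\lfloor\nu/4\rfloor$.

For every triple of prefixes of $S_1,S_2,S_3$, perform $N^7$ independent trials of the following form.

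1. Map the three prefixes, by independent uniformly random injections, to the upper rows, the lower rows and the columns of $F$.
2. Copy the corresponding adjacencies into $F$, and fill its other entries with fair bits.
3. Generate the data set from $F$ and run the algorithm.
4. For each $v\in S_4$, form a vector $b_v\in\{0,\pm1\}^N$. At the image of a vertex $u\in S_3$, it is $+1$ if $uv$ is an edge and $-1$ otherwise. It is zero elsewhere.

The test reports a clique if $|\langle b_v,\hat c\rangle|\ge\tau$ for some trial, some $v\in S_4$ and some nonzero center $c$. It runs in polynomial time.

*No planted clique.* The centers and injections are independent of the edges between $S_3$ and $S_4$. By Hoeffding's inequality, each comparison succeeds with probability at most $2e^{-\tau^2/2}$. There are polynomially many comparisons, so the test errs with probability $o(1)$.

*Planted clique.* With high probability, each $S_i$ contains at least $\kappa/5\ge2\rho N$ clique vertices. Condition on such a position of the clique. Consider prefixes that contain exactly $\beta_1,\beta_2,\beta_3$ clique vertices. In a trial with these prefixes, $F$ has the conditional law in (5). Thus $\mathbb P[\mathcal F]\ge N^{-6}$.

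Let $Y$ be the vector of copied adjacencies that are not forced by the clique. It is uniform, and it is shared by all trials with these prefixes. We claim that

$$\mathbb P[\mathcal F\mid Y]\ge\tfrac12N^{-6}\quad\text{with high probability over }Y.\tag{6}$$

Consider one trial. Write $\Theta=(I,I',W_1)$, write $F^\circ$ for the free entries, and write $\iota$ for the injections. Given $\Theta$, the vector $F^\circ$ is uniform, and $\iota$ is independent of the pair $(F^\circ,\mathbf 1_{\mathcal F})$. The vector $Y$ is obtained by reading $F^\circ$ at positions determined by $\iota$. Every free position has its row or its column outside the biclique. Given $\Theta$, it is therefore read with probability at most $\nu/N$.

Let $D(\cdot)$ denote relative entropy with respect to the uniform distribution, and let $\mathsf H$ denote entropy. For any random bit vector $X$ and any set $S$ of coordinates, the chain rule gives

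$$D(X_S)\le\sum_{e\in S}\big(\ln2-\mathsf H(X_e\mid X_{<e})\big).$$

These summands are nonnegative, and their sum over all coordinates is $D(X)$. This is the usual proof of Shearer's inequality. Apply it to the law of $F^\circ$ given $\Theta$ and $\mathcal F$, and average over $\iota$. By convexity of relative entropy,

$$D(Y\mid\mathcal F)\le\frac\nu N\,\mathbb E_{\Theta\mid\mathcal F}\big[D(F^\circ\mid\Theta,\mathcal F)\big]\le\frac\nu N\ln\frac1{\mathbb P[\mathcal F]}\le\frac{6\ln N}{\ln^2\nu}=o(1).$$

The second inequality holds because conditioning on $\mathcal F$ changes the law of $(\Theta,F^\circ)$ by relative entropy at most $\ln(1/\mathbb P[\mathcal F])$.

By Pinsker's inequality, conditioning on $\mathcal F$ changes the law of $Y$ by $o(1)$ in total variation. The set of values $y$ with $\mathbb P[\mathcal F\mid Y=y]<\mathbb P[\mathcal F]/2$ loses at least half of its probability under this conditioning. It therefore has probability $o(1)$, which proves (6).

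Given $Y$, the $N^7$ trials are independent. So with high probability, one of them produces a center $c$ with $|\langle\hat c,\mathbf 1_{W_1}\rangle|\ge2\tau$.

Let $v\in S_4$ be a clique vertex. Then $b_v$ equals $\mathbf 1_{W_1}$ plus fair signs on other coordinates, and these signs are independent of the centers. By Hoeffding's inequality, $|\langle b_v,\hat c\rangle|\ge\tau$ with high probability. The test thus detects the clique with error $o(1)$, contradicting the conjecture. $\square$

### 4.4. Proof of Theorem 4

Let $p=k/2$. Draw $\mu_j\sim\mathcal N(0,\theta I_d)$ and $z_{ij}\sim\mathcal N(0,I_d)$ independently, for $j\in[p]$ and $i\in[s]$. Machine $i$ receives the $k$ points $\pm(\mu_j+z_{ij})$. Write $\mu=(\mu_j)_j$ and $z_i=(z_{ij})_j$.

Fix all the coins of the protocol, and let $\Pi$ be its transcript. We measure information in nats, so $\mathsf H(\Pi)\le B$.

The next lemma is a data processing bound of the kind used in distributed estimation (Braverman et al., 2016). Its proof combines the Fisher information calculation of Barnes, Han & Özgür (2020) with the logarithmic Sobolev inequality, used as in Aras et al. (2019).

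**Lemma 7.** $I(\mu;\Pi)\le\theta B$.

*Proof.* The inputs that produce a transcript $\pi$ form a product set $S_1\times\dots\times S_s$. Thus

$$f_\pi(\mu):=\mathbb P[\Pi=\pi\mid\mu]=\prod_i\mathbb P[\mu+z_i\in S_i\mid\mu].$$

We ignore transcripts of probability zero. Differentiating the Gaussian density gives $\nabla\ln f_\pi(\mu)=\sum_i\zeta_i$, where $\zeta_i=\mathbb E[z_i\mid\Pi=\pi,\mu]$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that a probability law with density $\psi$ relative to $\mathcal N(0,\theta I)$ has relative entropy at most $\frac\theta2\mathbb E\|\nabla\ln\psi\|^2$, where the expectation is under that law. Apply it to each posterior of $\mu$ and average. This gives

$$I(\mu;\Pi)\le\frac\theta2\,\mathbb E\Big\|\sum_i\zeta_i\Big\|^2.$$

Given $\Pi$ and $\mu$, the $z_i$ remain independent. So for $i\ne i'$, we have $\mathbb E\langle\zeta_i,\zeta_{i'}\rangle=\mathbb E\langle z_i,z_{i'}\rangle=0$.

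For fixed $\pi$ and $\mu$, Jensen's inequality gives

$$e^{\|\zeta_i\|^2}\le\mathbb E\big[e^{\langle\zeta_i,z_i\rangle}\mid\Pi=\pi,\mu\big]\le\frac{e^{\|\zeta_i\|^2/2}}{\mathbb P[\mu+z_i\in S_i\mid\mu]}.$$

Hence $\sum_i\|\zeta_i\|^2\le2\ln(1/f_\pi(\mu))$. The expectation of the right-hand side is $2\mathsf H(\Pi\mid\mu)\le2B$. $\square$

*Proof of Theorem 4.* Let $T$ be the orthogonal projection onto the span of the output. It is a function of $\Pi$ and has rank at most $k$. The distance from a point to $C$ is at least its distance to this span. Therefore

$$V\cdot\max(R(C),0)\le\sum_x\|Tx\|^2\le4s\sum_j\|T\mu_j\|^2+4\sum_{i,j}\|Tz_{ij}\|^2.$$

For a fixed projection $T$ of rank at most $k$ and a standard Gaussian vector $\omega$, we have $\mathbb E\,e^{\|T\omega\|^2/4}\le2^{k/2}$. For independent standard Gaussian vectors $\omega_1,\dots,\omega_r$, which may be correlated with $\Pi$, the variational formula for relative entropy then gives

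$$\mathbb E\sum_{a=1}^r\|T\omega_a\|^2\le4I(\omega_1,\dots,\omega_r;\Pi)+2rk.$$

Apply this to the vectors $\mu_j/\sqrt\theta$, using Lemma 7, and to the vectors $z_{ij}$, using $\mathsf H(\Pi)\le B$. Since $s\theta^2\ge1$,

$$\mathbb E\big[V\max(R(C),0)\big]\le4s\theta(4\theta B+2pk)+4(4B+2spk)\le32s\theta^2B+16spk.\tag{7}$$

The bound remains true after averaging over the coins.

It remains to bound $V$ and $\eta$ from below. Let $\bar z_j=\frac1s\sum_iz_{ij}$. Decomposing the variance around the cluster means $\pm(\mu_j+\bar z_j)$ gives

$$V=2(1+s\theta)\chi_1+2\chi_2,\qquad \eta V\ge2(1+s\theta)\chi_1.$$

Here $\chi_1$ and $\chi_2$ are chi-squared variables with $pd$ and $(s-1)pd$ degrees of freedom. Since $d\ge32$, Chebyshev's inequality shows that, with probability at least $1/2$, both lie between $1/2$ and $3/2$ times their means. On this event,

$$V\ge spd,\qquad \eta\ge\frac{1+s\theta}{1+s\theta+3(s-1)}\ge\frac\theta4.$$

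By (7), the expectation of $R(C)$ conditionally on this event is at most

$$\frac{2(32s\theta^2B+16spk)}{spd}=\frac{128\,\theta^2B}{kd}+\frac{32k}d\le128\,\theta^2\Big(1+\frac B{kd}\Big).$$

Some data set in the event therefore satisfies the claimed bound. $\square$
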